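\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate,1]{label=(\roman*),itemsep=1pt}
\newcommand{\R}{\mathbb R}
\newcommand{\eg}{\epsilon_g}
\newcommand{\eh}{\epsilon_H}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Walk}{\mathsf{Walk}}
\newcommand{\Fan}{\mathsf{Fan}}

\title{When Deterministic Inexact Newton-Type Methods\\ Need Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

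\begin{document}
\maketitle

\begin{abstract}
The inexact Newton-type methods of Yao, Xu, Roosta-Khorasani and Mahoney find an $(\epsilon,\epsilon)$-approximate second-order stationary point of a function with Lipschitz Hessian in $O(\epsilon^{-3})$ iterations. They tolerate gradient and Hessian errors of order $\epsilon$, but evaluate the objective \emph{exactly} at every iteration. Randomized methods can do without these evaluations. We show that deterministic methods cannot do so efficiently, when the errors are worst-case and the dimension is unrestricted. Let the gradient error be a small fixed multiple of $\epsilon$, and let the Hessian error be $\epsilon/q$. For every sufficiently large fixed $q$, the optimal number of deterministic queries without function values is $\exp(\epsilon^{-\Theta(1/q)})$. This remains true if values with error $\epsilon^{p}$, $p<3$, are supplied. A deterministic method with polynomially many queries needs $\epsilon^{-3}$ exact values, up to a polylogarithmic factor. In contrast, for $q\ge\log(1/\epsilon)$ we give a deterministic method with polynomially many queries and no function values, and this threshold is sharp up to a $\log\log(1/\epsilon)$ factor. The obstruction requires a gradient error much larger than the square of the curvature tolerance, so it does not arise for the tolerances $(\epsilon,\sqrt\epsilon)$.
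\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x),
\end{equation}
where $F$ is non-convex and has a Lipschitz Hessian. The aim is a point at which the gradient has norm at most $\eg$ and the Hessian has no eigenvalue below $-\eh$. Trust region and cubic regularization methods find such points in a number of iterations that does not depend on $d$ \cite{NP,CGT}, and they retain their guarantees when the Hessian is approximated \cite{XRM}. Yao, Xu, Roosta-Khorasani and Mahoney \cite{YXRM} also approximate the gradient. Their trust region method allows arbitrary errors
\begin{equation}\label{eq:yao}
\delta_g=O(\eg)\ \text{ in the gradient},\qquad \delta_H=O(\eh)\ \text{ in the Hessian},
\end{equation}
and takes $O(\max\{\eg^{-2}\eh^{-1},\eh^{-3}\})$ iterations.

One quantity in \cite{YXRM} is never approximated: $F$ itself is evaluated exactly at every iteration. For a finite sum this is a full pass over the data, which is the cost that inexact derivatives are meant to avoid. It is natural to try to improve the result by evaluating $F$ less often, less accurately, or not at all.

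Function values serve two purposes in \cite{YXRM}. They adapt the step length to unknown smoothness constants. They also allow a choice between the two signs of a negative curvature step, which a gradient satisfying \eqref{eq:yao} may be too coarse to make. The first purpose disappears when the constants are known. The second can be served by a coin flip, as in the method of Li and Wright \cite{LW}. One might expect the coin to be removable, since a method that sees the whole Hessian can integrate it to track changes in the gradient.

We show that under \eqref{eq:yao} the coin cannot be removed at polynomial cost. Without it, a method needs almost as many exact function values as \cite{YXRM} uses, or else a stretched exponential number of queries. The constant hidden in $\delta_H=O(\eh)$ governs the exponent. Table~\ref{tab} summarizes the case of equal tolerances.

\begin{table}[t]
\centering\small
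\caption{Dimension-free query complexity for $\eg=\eh=\epsilon$, with worst-case errors $\delta_g=a\epsilon$ and $\delta_H=\epsilon/q$. The small constant $a>0$ and the exponent $p\in(0,3)$ are fixed, and ``fixed $q$'' means fixed and sufficiently large.}\label{tab}
\medskip
\begin{tabular}{lllll}
\toprule
Method & Function values & $q$ & Queries & Source\\
\midrule
Deterministic & exact & fixed & $O(\epsilon^{-3})$ & \cite{YXRM}\\
Randomized & none & fixed & $O(\epsilon^{-3})$ & \cite{LW}\\
\midrule
Deterministic & none, or error $\epsilon^p$ & fixed & $\exp(\epsilon^{-\Theta(1/q)})$ & Cor.~\ref{cor}\\
Deterministic & at most $\epsilon^{-p}$ exact & fixed & $\exp(\epsilon^{-\Theta(1/q)})$ & Cor.~\ref{cor}\\
Deterministic & none & $o\big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\big)$ & superpolynomial & Cor.~\ref{cor}\\[2pt]
Deterministic & none & $\ge\log(1/\epsilon)$ & polynomial & Cor.~\ref{cor}\\
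\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

Let $L$ be the Lipschitz constant of the Hessian and $\Delta$ a bound on the initial optimality gap. Every query returns a value, a gradient and a full Hessian, with worst-case errors $\delta_F$, $\delta_g$ and $\delta_H$. The case $\delta_F=\infty$ means that no value is returned. The results depend on the ratios
\begin{equation}\label{eq:ratios}
T=\frac{\Delta L^2}{\eh^3},\qquad q=\frac{\eh}{\delta_H},\qquad \kappa=\frac{L\delta_g}{\eh^2},\qquad Q=\min\Big\{\kappa^2,\ \frac{L^2\delta_F}{\eh^3}\Big\}.
\end{equation}
Here $T$ is the usual count of negative curvature steps, and $Q$ is large when neither the gradient nor the value can determine the sign of such a step. Throughout, $C$ denotes an absolute constant.
\begin{itemize}
\item \emph{Lower bound (Theorem~\ref{thm:lower}).} Let $q\ge2$. If a deterministic algorithm succeeds in all dimensions with $N$ queries, of which $V$ also return the exact value of $F$, then
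\[
\big(q\log(N+2)\big)^{Cq}>\min\Big\{Q,\ \frac{T}{V+1}\Big\}.
\]
The algorithm may know all the constants and query arbitrary points.
\item \emph{Upper bound (Theorem~\ref{thm:upper}).} Let $q\ge256$, $Q\ge2$ and $\delta_g\le\eg/50$. A deterministic algorithm that knows $L$ and the error levels succeeds with no exact values and with at most $(1+T)\kappa^2\exp(CQ^{C/q}\log Q)$ queries.
\end{itemize}
For fixed $q\ge256$, $V=0$ and large $Q\le T$, both bounds have the form $\exp(Q^{\Theta(1/q)})$, apart from the factor $(1+T)\kappa^2$. We do not determine the constant in this exponent. For $\eh\ge\sqrt{L\eg}$ and $\delta_g\le\eg$ we have $Q\le1$, and the lower bound says nothing.

\subsection{Related work}

The closest works are \cite{YXRM}, whose error model we adopt, and \cite{LW}, which treats inexact gradients and Hessians without function values by giving negative curvature steps a random sign. Random signs appear earlier in stochastic methods \cite{Natasha,Liu}. With exact derivatives, deterministic methods need no function values even when $L$ is unknown \cite{GJT}.

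The dimension-free lower bounds that we know for smooth functions and a full Hessian oracle are polynomial. They include $\Omega(\eg^{-3/2})$ \cite{CDHS} and $\Omega(\eh^{-3})$; the latter is proved for zero-respecting methods in \cite{Arj} and for randomized methods in \cite{Chen}. Recent work treats biased stochastic derivatives \cite{SB} and separate budgets for gradients and Hessians \cite{Adil,Wu}. Here the separate budget is for function values.

Determinism is known to be costly in other settings. Deterministic methods restricted to Hessian-vector products can need $\Omega(d)$ queries to leave a saddle, because they do not find the direction of negative curvature \cite[Section 9.2]{DJSB}. In our examples that direction is displayed at every query. In one dimension, function values or randomness speed up the search for stationary points, though all the rates involved are at most polynomial \cite{CBS,ZS}. For non-smooth functions there is no deterministic dimension-free guarantee, and function values are needed for any finite deterministic guarantee \cite{JKLSZ}; see \cite{GS} for a second-order hardness result. Our functions are infinitely differentiable with controlled third derivatives.

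Several of our tools are borrowed. The lower bound uses a resisting rotation \cite{NY,CDHS} and, as a connecting piece, a chain of saddles in the style of \cite{Arj}. It smooths a maximum of affine functions by infimal convolution and by softmax, as is done in convex lower bounds \cite{GN,GKNS}. The upper bound uses integration of Hessians along segments \cite{Arj}, nested proximal terms in the spirit of \cite{AZ}, and online gradient ascent \cite{Zin}. The main new device is an average over scales that preserves negative curvature while it divides the Hessian error by the number of scales.

\section{Notation and Assumptions}

Norms are Euclidean norms and the induced operator norms, $\log$ is the natural logarithm, and the starting point is $0$. The constant $C$ may change from line to line. We write
\[
B(x,s)=F(x+s)-F(x)-\ip{\nabla F(x)}{s}.
\]

\begin{definition}[$(\eg,\eh)$-Optimality]
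A point $x$ is $(\eg,\eh)$-optimal for \eqref{eq:problem} if $\|\nabla F(x)\|\le\eg$ and $\lmin(\nabla^2F(x))\ge-\eh$.
\end{definition}

\begin{assumption}[Regularity]\label{ass:F}
The function $F$ is twice differentiable, $\nabla^2F$ is $L$-Lipschitz on $\R^d$, and $F(0)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}[Approximation errors]\label{ass:O}
A query at $x$ returns a number $\tilde F$, a vector $g$ and a symmetric matrix $H$ with
\[
|\tilde F-F(x)|\le\delta_F,\qquad \|g-\nabla F(x)\|\le\delta_g,\qquad \|H-\nabla^2F(x)\|\le\delta_H,
\]
where $\delta_g,\delta_H>0$ and $0<\delta_F\le\infty$. An \emph{exact-value query} also returns $F(x)$. The errors are otherwise arbitrary and may depend on the past.
\end{assumption}

\begin{definition}[Algorithms]
A deterministic \emph{$(N,V)$-algorithm} chooses each query, and finally an output point, as a function of the previous answers. It makes at most $N$ queries, of which at most $V$ are exact-value queries. We let $N^*(V)$ be the least $N$ for which, in every dimension, some such algorithm outputs an $(\eg,\eh)$-optimal point whenever Assumptions~\ref{ass:F} and~\ref{ass:O} hold.
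\end{definition}

\section{Main Results}

We state the lower bound, then the algorithms, and then their consequences for equal tolerances. The proofs are in Appendix~\ref{app}.

\begin{remark}[Outline of the difficulty]
A negative curvature step has length $r\asymp\eh/L$ and gains about $\eh r^2$. The wrong sign may cost $\delta_gr$, which is about $\kappa$ times as much. An adversary would like to declare afterwards that all the chosen signs were wrong. But the Hessians determine all slopes up to one linear function, so the adversary must hide its changes within the error $\delta_H$, which is much smaller than the curvature.

We construct a function that is concave along a prescribed coordinate at any $N$ given points and yet is nearly constant on those points. The part of its Hessian that depends on the points is as large as the curvature, but it is spread over a block of coordinates. We repeat the construction with $k$ very different block sizes and average. All $k$ functions are concave along the same coordinate, while their errors act in nearly orthogonal directions. The average keeps the curvature and has error $O(1/k)$. Successive block sizes differ by a factor of about $k^3\log N$, which leads to the expression $(q\log N)^{Cq}$.
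\end{remark}

\subsection{Lower Bound for Deterministic Methods}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $q\ge2$, $N\ge1$, $V\ge0$ and $d\ge(N+1)(T+1)$, and suppose that
\begin{equation}\label{eq:main}
\big(q\log(N+2)\big)^{Cq}\le\min\Big\{Q,\ \frac{T}{V+1}\Big\}.
\end{equation}
For every deterministic $(N,V)$-algorithm there are a function $F\in C^\infty(\R^d)$ satisfying Assumption~\ref{ass:F} and answers satisfying Assumption~\ref{ass:O} such that
\[
\lmin(\nabla^2F(x))\le-2\eh
\]
at every queried point and at the output. Moreover, $\|\nabla^2F\|\le C\eh$ everywhere.
\end{theorem}

The last statement shows that the examples also meet the bounded Hessian assumption of \cite{YXRM}. The tolerance $\eg$ does not appear, since the algorithm fails to meet even the curvature condition alone.

\subsection{Upper Bounds}

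Our algorithms are built from one trust region step of radius $r=\eh/(8L)$, given in Algorithm~\ref{alg:step}. It takes a vector $v$ in place of the gradient. The instruction ``halt'' ends the entire computation.

\begin{algorithm}[ht]
\caption{$\Step(x,v)$}\label{alg:step}
\begin{enumerate}[label=\arabic*.]
\item Query $x$ to obtain $H$.
\item (\emph{Curvature step.}) If $\lmin(H)\le-\frac34\eh$, return an eigenvector $s$ for $\lmin(H)$ with $\|s\|=r$ and $\ip vs\le0$.
\item (\emph{Model step.}) Otherwise let $s$ minimize $\ip vs+\frac12\ip{s}{(H+\frac34\eh I)s}+\frac18\eg\|s\|$ over $\|s\|\le r$. If $\|s\|=r$, return $s$. If $\|s\|<r$, halt with output $x+s$.
\end{enumerate}
\end{algorithm}

\subsubsection{When the sign can be chosen}

The following proposition records the easy cases. Its ideas are those of \cite{YXRM,LW}; we include it so that all comparisons are made in one model.

\begin{proposition}\label{prop:easy}
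Let Assumptions~\ref{ass:F} and~\ref{ass:O} hold with $\eh^2\le L\eg$, $\delta_g\le\eg/8$ and $q\ge16$. An $(\eg,\eh)$-optimal point can be found with $O(1+T)$ queries in each of the following ways:
\begin{enumerate}
\item deterministically, with $O(T)$ exact-value queries;
\item deterministically, with no exact-value queries, if $Q\le2^{-12}$;
\item with random signs and no function values, the bound holding in expectation.
\end{enumerate}
\end{proposition}

\subsubsection{When it cannot: a multiscale search}

\begin{condition}[Error levels for Algorithm~\ref{alg:walk}]\label{cond}
We have $\delta_g\le\eg/50$, $q\ge256$ and $Q\ge2$.
\end{condition}

Put $\Gamma=\min\{\delta_g^2/\eh,\delta_F\}=Q\eh^3/L^2$. The search assembles short steps into a long one that gains a multiple of $\Gamma$, which is enough to overcome the errors. Its parameters are
\[
k=\Big\lfloor\min\Big\{\frac q{256},\ \log_2(256\sqrt Q)\Big\}\Big\rfloor,\quad b=(256\sqrt Q)^{1/k},\quad m=\lceil16b^2\rceil,\quad P=\lceil64kb^k\rceil,\quad \delta=\frac{\eh}{128k},
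\]
and, for $0\le j\le k$,
\[
\rho_j=rb^j,\qquad \gamma_j=\frac{\eh}{128}\Big(\frac1k+2^{j-k}\Big),\qquad \lambda_j=\frac{\eh}8-2\sum_{i=1}^j\gamma_i.
\]
To \emph{integrate} from $x$ to $x+z$ means to query the points $x+(i/P)z$ for $0\le i<P$, to let $H(t)$ be the $i$th Hessian answer for $t\in[i/P,(i+1)/P)$, and to form
\[
\hat d(x,z)=\int_0^1H(t)z\,dt,\qquad \hat B(x,z)=\int_0^1(1-t)\ip z{H(t)z}\,dt.
\]
These estimate $\nabla F(x+z)-\nabla F(x)$ and $B(x,z)$.

\begin{algorithm}[ht]
\caption{Multiscale search}\label{alg:walk}
\smallskip
\textbf{Procedure} $\Fan_j(x,v_1,\xi,n)$. For $i=1,\dots,n$, compute $s_i=\Walk_j(x,v_i)$, and let $v_{i+1}$ be the projection of $v_i+\frac{\xi}{2\rho_j\sqrt n}s_i$ onto the ball with center $v_1$ and radius $\xi$. Return $s_1,\dots,s_n$.

\medskip
\textbf{Procedure} $\Walk_j(x,v)$. If $j=0$, return $\Step(x,v)$. Otherwise grow a tree of vectors $z$ from the root $z=0$ as follows.
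\begin{enumerate}[label=\arabic*.]
\item At each node $z$, integrate from $x$ to $x+z$.
\item If $z$ has depth $m$ or $\|z\|>\rho_j$, it is a leaf. Otherwise its children are $z+s_1,\dots,z+s_m$, where the $s_i$ are returned by $\Fan_{j-1}\big(x+z,\ v+\hat d(x,z)+2\lambda_{j-1}z,\ \delta\rho_j,\ m\big)$.
\item Return a leaf that minimizes $\hat B(x,z)+\ip vz+(\lambda_{j-1}-\frac32\gamma_j)\|z\|^2$.
\end{enumerate}
\textbf{Main loop.} Start from $x=0$ and repeat until $\Step$ halts.
\begin{enumerate}[label=\arabic*.]
\item Query $x$ to obtain $g$.
\item If $\Gamma=\delta_g^2/\eh$, move to $x+\Walk_k(x,g)$.
\item Otherwise compute $\Fan_k(x,g,\delta_g,\lceil256\kappa^2/Q\rceil)$, query all the resulting points $x+s_i$, and move to one with the least $\tilde F$.
\end{enumerate}
\end{algorithm}

In Algorithm~\ref{alg:walk}, $\Walk_j$ finds a step that would give descent if $v$ were the true gradient. The procedure $\Fan_j$ finds a short list that contains a descent step for every gradient in a given ball. The next level explores all sequences of such steps before it commits to one. Each commitment uses up a part of the available curvature that is at least of order $\delta_H$, so the number of levels is limited to about $q$.

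\begin{theorem}[Complexity of Algorithm~\ref{alg:walk}]\label{thm:upper}
Under Assumptions~\ref{ass:F} and~\ref{ass:O} and Condition~\ref{cond}, Algorithm~\ref{alg:walk} outputs an $(\eg,\eh)$-optimal point. It makes no exact-value queries, and its total number of queries is at most
\[
(1+T)\,\kappa^2\exp\big(CQ^{C/q}\log Q\big).
\]
\end{theorem}

\subsection{Equal Tolerances}

\begin{corollary}\label{cor}
Fix $L,\Delta>0$, $0<a\le1/50$ and $0<p<3$. Let
\[
\eg=\eh=\epsilon,\qquad \delta_g=a\epsilon,\qquad \delta_H=\epsilon/q,\qquad \epsilon^p\le\delta_F\le\infty.
\]
There are $c>0$, depending only on $p$, and an absolute constant $C$ such that the following hold as $\epsilon\to0$.
\begin{enumerate}
\item For fixed $q\ge256$ and all $0\le V\le\epsilon^{-p}$,
\[
\exp(\epsilon^{-c/q})\le N^*(V)\le\exp(\epsilon^{-C/q}).
\]
The lower bound holds for every fixed $q\ge2$.
\item For fixed $q\ge16$, if $N^*(V)$ is bounded by a polynomial in $1/\epsilon$, then $V\ge\epsilon^{-3}/(\log(1/\epsilon))^{Cq}$. Some $V=O(\epsilon^{-3})$ gives $N^*(V)=O(\epsilon^{-3})$.
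\item If $q\ge\log(1/\epsilon)$, then $N^*(0)$ is bounded by a polynomial in $1/\epsilon$. If instead $2\le q\le c\log(1/\epsilon)/\log\log(1/\epsilon)$, it is not.
\end{enumerate}
\end{corollary}

The range $p<3$ cannot be enlarged. By Proposition~\ref{prop:easy}(ii), values whose error is a small multiple of $\epsilon^3$ restore the bound $O(\epsilon^{-3})$.

\section{Conclusions}

For equal tolerances and the worst-case derivative errors allowed in \cite{YXRM}, a deterministic method with a polynomial dimension-free guarantee can save at most a polylogarithmic factor in the number of exact function values. Nor can it replace them by values with error $\epsilon^p$ for any $p<3$. It can dispense with them if the Hessian is more accurate by a logarithmic factor.

Three questions remain open: the constant in the exponent $\Theta(1/q)$, the $\log\log(1/\epsilon)$ gap in Corollary~\ref{cor}(iii), and whether the lower bound holds in dimension much smaller than $N$. Algorithm~\ref{alg:walk} serves to show that the lower bound has the right form. Where random signs are available, they are far cheaper.

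\appendix
\section{Proofs of the Main Theorems}\label{app}

\subsection{Proof of the Lower Bound}

Lemma~\ref{lem:R} gives the construction at one scale, and Lemma~\ref{lem:orth} shows that errors at different scales do not add up. Lemmas~\ref{lem:win} and~\ref{lem:stage} assemble the scales into a \emph{stage}, which withstands any $N$ queries. We then use a new stage after each exact-value query. The symbols $k,b,m$ in this subsection are unrelated to the parameters of Algorithm~\ref{alg:walk}.

\paragraph{Scalar functions.}
Fix a nondecreasing $C^\infty$ function $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Since $\chi\ge0$ and $\chi''$ is bounded, Taylor's theorem gives $(\chi')^2\le C\chi$. Put $\zeta(t)=1-\chi(2|t|-1)$, which equals $1$ for $|t|\le1/2$ and $0$ for $|t|\ge1$. Define $h$ by $h(0)=h'(0)=0$ and $h''(t)=\zeta(t/2)$, and let
\[
\Lambda(t)=\tfrac12t^2\zeta(t/2),\qquad \Phi(t)=2h'(t/2),\qquad \Psi(t)=c_\Psi\int_0^{|t|}\chi(2u-1)\zeta(u/2)\,du,
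\]
where $c_\Psi$ makes $\Psi(1)=1$. These functions are smooth, and their first three derivatives are bounded. They have the following properties.
\begin{itemize}[itemsep=0pt]
\item $|h'|\le2$ and $0\le h''\le1$, with $h''=1$ on $[-1,1]$.
\item $0\le\Lambda\le2$ and $\Lambda(0)=0$, with $\Lambda''=1$ on $[-1,1]$.
\item $|\Phi|\le4$, $\Phi(t)=t$ on $[-2,2]$, and $\Phi$ is constant on $(-\infty,-4]$.
\item $0\le\Psi\le C$, $\Psi=0$ on $[-\frac12,\frac12]$, $\Psi$ is convex on $[-1,1]$, and $\Psi(t)\ge1$ for $|t|\ge1$.
\end{itemize}

\paragraph{Conventions.}
A function is \emph{flat} at a point if it vanishes there with all its derivatives. For $m\ge1$, a smooth function $u$ is \emph{$m$-slow} if everywhere
\[
|u|\le C,\qquad \|Du\|\le Cm^{-1/2},\qquad \|D^2u\|+\|D^3u\|\le C/m.
\]
An average of $\zeta(y_i)$ or of $\Lambda(y_i)$ over $m$ coordinates is $m$-slow. A product of two $m$-slow functions is $m$-slow, as is a fixed smooth function of an $m$-slow function. An $m$-slow function is also $m'$-slow for $1\le m'\le m$.

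If functions $u_i$ depend on disjoint groups of variables, then
\begin{equation}\label{eq:sep}
\Big\|D^l\sum_iu_i\Big\|\le\max_i\|D^lu_i\|\qquad(l=2,3).
\end{equation}
If $u_i$ depends on groups $i-1$ and $i$, the same holds with a factor $2$, by separating even and odd $i$.

\begin{lemma}[One scale]\label{lem:R}
Let $\beta\ge m^{3/4}$, $\nu=\beta\log(N+2)$ and $G(y)=\sum_{i=1}^mh(y_i)$. For every nonempty $Y\subset\R^m$ with $|Y|\le N+1$, there is $R\in C^\infty(\R^m)$ such that:
\begin{enumerate}
\item $R\le\nu$ everywhere and $R\ge0$ on $Y$;
\item $E=\nabla^2R+\nabla^2G$ satisfies $0\preceq E\preceq I$, and its entries are at most $4/\beta$ in absolute value;
\item $\Phi(R/\nu)$ and $\chi(-1-R/\nu)$ are $\nu$-slow.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in Y$ let $v_x=\nabla G(x)\in[-2,2]^m$, and let $\pi_x(y)=G(x)+\ip{v_x}{y-x}$ be the tangent plane. Define
\[
\psi(z)=\beta\log\sum_{x\in Y}\exp\frac{\pi_x(z)+\frac12\|v_x\|^2}{\beta},\qquad
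\phi(y)=\min_z\Big\{\psi(z)+\tfrac12\|z-y\|^2\Big\},\qquad R=\phi-G.
\]

(i) Since $\psi\ge\pi_x+\frac12\|v_x\|^2$, minimizing over $z$ gives $\phi\ge\pi_x$. Hence $R(x)\ge0$ for $x\in Y$. Taking $z=y-\nabla G(y)$ gives
\[
\phi(y)\le\nu+\max_{x\in Y}\Big\{\pi_x(y)+\tfrac12\|v_x-\nabla G(y)\|^2\Big\}\le\nu+G(y).
\]
The last step is the inequality $G(y)\ge\pi_x(y)+\frac12\|\nabla G(x)-\nabla G(y)\|^2$, valid for every convex $G$ with $1$-Lipschitz gradient \cite[Theorem 2.1.5]{Nes}.

(ii) The function $\psi$ is smooth and convex, and the minimizer $z=z(y)$ solves $z+\nabla\psi(z)=y$. Thus $z$ is smooth, with derivative $W=(I+\nabla^2\psi(z))^{-1}$, and $\nabla\phi=y-z$. It follows that $E=\nabla^2\phi=I-W$ satisfies $0\preceq E\preceq I$ and $E\preceq\nabla^2\psi(z)$. The matrix $\beta\nabla^2\psi(z)$ is the covariance of $v_x$ under the softmax weights, so its diagonal entries are at most $4$. Hence $E_{ii}\le4/\beta$, and $E\succeq0$ gives the same bound for the other entries.

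(iii) For a unit vector $u$, the number $\beta^2D^3\psi[u,u,u]$ is the third central moment of $\ip{v_x}u$. Therefore $\|D^3\psi\|\le64m^{3/2}/\beta^2\le64$. Differentiating $I-W$ gives $D^3\phi[u,u,u]=D^3\psi(z)[Wu,Wu,Wu]$, so $\|D^3R\|\le C$. Also $\|\nabla^2R\|\le1$, since $E$ and $\nabla^2G$ both lie between $0$ and $I$. Consequently
\[
\nu\ge R(y+\nabla R(y))\ge R(y)+\tfrac12\|\nabla R(y)\|^2.
\]
Where $R<-4\nu$, both functions in (iii) are locally constant. Elsewhere $\|\nabla R\|^2\le10\nu$, and the chain rule gives the claim.
\end{proof}

Fix an integer $k\ge2$ and define
\[
b=\lceil k^3\log(N+2)\rceil,\qquad m_j=b^{j+3}\quad(0\le j\le k),\qquad M=m_k,\qquad n=(N+1)M.
\]
For $1\le j\le k$ let $\beta_j=km_{j-1}$ and $\nu_j=\beta_j\log(N+2)$. Then
\begin{equation}\label{eq:scales}
\beta_j\ge m_j^{3/4},\qquad \frac{\nu_j}{m_j}\le\frac1{k^2},\qquad \sum_{j=1}^k\nu_j^{-1/2}\le\frac1k.
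\end{equation}

\begin{lemma}[Errors at different scales]\label{lem:orth}
For $1\le j\le k$, let $E_j$ be an $n\times n$ matrix supported on $J_j\times J_j$, where $|J_j|\le m_j$. Suppose that $0\preceq E_j\preceq I$ and that the entries of $E_j$ are at most $4/\beta_j$ in absolute value. Then $\|\sum_jE_j\|\le18$.
\end{lemma}

\begin{proof}
Let $u$ be a unit vector and $K_j=J_1\cup\dots\cup J_{j-1}$, so that $|K_j|\le2m_{j-1}$. Let $u_j'$ and $u_j''$ be the restrictions of $u$ to $K_j$ and to $J_j\setminus K_j$. Then
\[
\ip u{E_ju}\le2\ip{u_j'}{E_ju_j'}+2\ip{u_j''}{E_ju_j''}\le\frac8{\beta_j}\|u_j'\|_1^2+2\|u_j''\|^2\le\frac{16}k+2\|u_j''\|^2.
\]
The vectors $u_j''$ have disjoint supports. Sum over $j$.
\end{proof}

\paragraph{Windows.}
For $1\le j\le k$, divide $\{1,\dots,n\}$ into consecutive \emph{level-$j$ blocks} of length $m_j$. Call $\{1,\dots,M\}$ the \emph{entry segment}, let $\mathcal B_j$ be the set of level-$j$ blocks outside it, and let $J_*$ be the last level-$k$ block. For a level-$j$ block $J$, define the following functions of $y\in\R^n$:
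\begin{gather*}
\sigma_J=\frac1{m_j}\sum_{i\in J}\zeta(y_i),\qquad a_{J,l}=\chi(5\sigma_J-l)\quad(l=0,1,2,3),\qquad \omega_J=1-\chi\Big(\sum_{J'<J}a_{J',0}\Big),\\
w_J=\omega_J\,a_{J,2},\qquad u_J=(1-a_{J,3})\sum_{i\in J}\big(2-\Lambda(y_i)\big).
\end{gather*}
The sum over $J'<J$ includes all earlier level-$j$ blocks, also those in the entry segment. The number $\sigma_J$ measures the fraction of small coordinates in $J$. When this fraction is low, $u_J$ will supply the negative curvature. When it is high, the window $w_J$ will switch on the function of Lemma~\ref{lem:R}.

\begin{lemma}[Windows]\label{lem:win}
For a level-$j$ block $J$, the functions $a_{J,l}$, $\omega_J$, $w_J$ and $u_J/m_j$ are $m_j$-slow. At each point $y$, the functions $\omega_Ja_{J,1}$ and $w_J$ are flat for all level-$j$ blocks except possibly one, namely the first block with $\sigma_J(y)\ge1/5$.
\end{lemma}

\begin{proof}
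For the first claim only $\omega_J$ needs an argument. Put $\Sigma=\sum_{J'<J}a_{J',0}$. Where $\Sigma\ge1$, the function $\omega_J$ is flat. Where $\Sigma<1$, the inequality $(\chi')^2\le C\chi$ gives
\[
\|D\Sigma\|^2=\sum_{J'<J}25\,\chi'(5\sigma_{J'})^2\|D\sigma_{J'}\|^2\le C\Sigma/m_j\le C/m_j.
\]
By \eqref{eq:sep}, the second and third derivatives of $\Sigma$ are at most $C/m_j$. The chain rule shows that $\omega_J$ is $m_j$-slow.

If $\sigma_J(y)<1/5$, then $a_{J,1}$ and $a_{J,2}$ vanish near $y$. If an earlier block has $\sigma_{J'}(y)\ge1/5$, then $\Sigma(y)\ge1$ and $\omega_J$ is flat at $y$. This proves the second claim.
\end{proof}

\paragraph{A stage.}
By Lemma~\ref{lem:win}, there is an absolute constant $A$ with $\|\nabla^2u_J\|\le A-1$. Put $G_J(y)=\sum_{i\in J}h(y_i)$, and write $\sum_{j,J}$ for the sum over $1\le j\le k$ and $J\in\mathcal B_j$. The oracle will report the value and gradient of $f^0$ together with the matrix $\hat H$, where
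\[
f^0=-\sum_{i=2}^M\Psi(y_{i-1})\Lambda(y_i)+\frac1k\sum_{j,J}u_J,\qquad \hat H=\nabla^2f^0-\frac Ak\sum_{j,J}w_J\nabla^2G_J.
\]
Neither depends on the queries. The true function is chosen afterwards. Given a nonempty $Y\subset\R^n$ with $|Y|\le N+1$, apply Lemma~\ref{lem:R} with parameters $(m_j,\beta_j)$ to the projection of $Y$ on each block $J\in\mathcal B_j$. This gives a function $R_J$ of the coordinates in $J$. Put $\bar R_J=\nu_j\Phi(R_J/\nu_j)$ and
\[
f_Y=f^0+\frac Ak\sum_{j,J}w_J\bar R_J,\qquad
\tau_Y=\chi\Big(1-a_{J_*,3}+\sum_{j,J}\omega_J\,a_{J,1}\,\chi(-1-R_J/\nu_j)\Big).
\]
The function $\tau_Y$ will switch on the next stage wherever $f_Y$ may have lost its negative curvature.

\begin{lemma}[A stage]\label{lem:stage}
Suppose that every point of $Y$ vanishes on $J_*$.
\begin{enumerate}
\item Everywhere, $f_Y\ge-CM$ and $\|D^2f_Y\|+\|D^3f_Y\|\le C$. The first three derivatives of $\tau_Y$ have norm at most $C/k$.
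\item The function $f_Y$ vanishes near $0$, and $\tau_Y$ vanishes near each point of $Y\cup\{0\}$.
\item On $Y$ we have $|f_Y-f^0|\le CM$, $\|\nabla f_Y-\nabla f^0\|\le C\sqrt M$ and $\|\nabla^2f_Y-\hat H\|\le C/k$.
\item If $0\le t\le N$ and $y$ is supported on the first $tM$ coordinates, then $\nabla f^0(y)$ and $\hat H(y)$ are supported on the first $(t+1)M$ coordinates.
\item At every $y\in\R^n$ with $\tau_Y(y)<1$, there is an index $i$ with $\partial_i^2\big[f_Y(y)-\Lambda(y_1)\big]\le-1+C/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a point $y$. By Lemma~\ref{lem:win}, at most one block of each level contributes to $f_Y-f^0$, to the sum in $\tau_Y$, or to their derivatives at $y$. Since $w_J$ is $m_j$-slow and $\bar R_J/\nu_j$ is $\nu_j$-slow, the function $w_J\bar R_J/\nu_j$ is $\nu_j$-slow. By the product rule and \eqref{eq:scales},
\begin{equation}\label{eq:prod}
\big\|\nabla^2(w_J\bar R_J)-w_J\nabla^2\bar R_J\big\|\le C\Big(\sqrt{\nu_j/m_j}+\nu_j/m_j\Big)\le C/k.
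\end{equation}

(i) The preceding facts and $\nu_j\le M$ show that $|f_Y-f^0|\le CM$, that $\|\nabla(f_Y-f^0)\|\le C\sqrt M$, and that the second and third derivatives of $f_Y-f^0$ are at most $C$. Since $u_J\ge0$, we have $f^0\ge-CM$. The second and third derivatives of $f^0$ are at most $C$ by \eqref{eq:sep}, applied to the entry segment and to each level. In the argument of $\tau_Y$, the first term is $M$-slow and the contributing level-$j$ term is $\nu_j$-slow. The last inequality of \eqref{eq:scales} and the chain rule give the bound for $\tau_Y$.

(ii) Near $0$, every $\sigma_J$ equals $1$ and every $\Psi(y_i)$ vanishes. Thus $u_J=0$ and $a_{J_*,3}=1$. Also $\omega_J=0$ for $J\in\mathcal B_j$, since $J$ is preceded by a block of the entry segment. Hence $f_Y=\tau_Y=0$ near $0$. Near a point of $Y$, we have $a_{J_*,3}=1$ and $R_J>-\nu_j$ for all $J$, so $\tau_Y=0$.

(iii) The first two bounds were shown in (i). Near $y\in Y$ we have $\bar R_J=R_J$, because $0\le R_J(y)\le\nu_j$. By \eqref{eq:prod}, the matrix $\nabla^2f_Y(y)-\hat H(y)$ is within $C/k$ of
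\[
\frac Ak\sum_{j=1}^kE_j,\qquad\text{where}\quad E_j=\sum_{J\in\mathcal B_j}w_J(y)\big(\nabla^2R_J+\nabla^2G_J\big)(y).
\]
Each $E_j$ has at most one nonzero term, and $0\le w_J\le1$. Lemmas~\ref{lem:R}(ii) and~\ref{lem:orth} give $\|\sum_jE_j\|\le18$.

(iv) Every block beyond coordinate $tM$ has $\sigma_J=1$ near $y$, so its $u_J$ vanishes near $y$. Every block beyond coordinate $(t+1)M$ is preceded by such a block of the same level, so its $w_J$ vanishes at $y$. The remaining terms of $\nabla f^0(y)$ and $\hat H(y)$ are supported on the first $(t+1)M$ coordinates.

(v) The argument of $\chi$ in $\tau_Y$ is a sum of nonnegative terms, so each is less than $1$. In particular $a_{J_*,3}>0$, and some coordinate has absolute value less than $1$. Let $i$ be the \emph{first} index with $|y_i|<1$.

We first compare $\partial_i^2f_Y$ with $\hat H_{ii}$. If $J$ contains $i$, all earlier blocks of its level have $\sigma_{J'}=0$, so $\omega_J=1$. If in addition $J\in\mathcal B_j$ and $w_J>0$, then $a_{J,1}=1$, and therefore $\chi(-1-R_J/\nu_j)<1$. This gives $-2\nu_j<R_J\le\nu_j$, so that $\bar R_J=R_J$ near $y$. Lemma~\ref{lem:R}(ii) now yields
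\[
w_J\,\partial_i^2\bar R_J\le-w_J\,\partial_i^2G_J+4/\beta_j.
\]
If $i\notin J$ or $w_J=0$, both $w_J\partial_i^2\bar R_J$ and $w_J\partial_i^2G_J$ vanish. With \eqref{eq:prod} and $\beta_j\ge k$, we obtain $\partial_i^2f_Y\le\hat H_{ii}+C/k$.

It remains to show that $\hat H_{ii}-\partial_i^2\Lambda(y_1)\le-1$. Suppose that $i\le M$. The term $-\Psi(y_i)\Lambda(y_{i+1})$, if present, contributes at most $0$, since $\Psi''(y_i)\ge0$. If $i=1$, the term $-\Lambda(y_1)$ contributes $-1$. If $i>1$, the term $-\Psi(y_{i-1})\Lambda(y_i)$ contributes at most $-1$, since $|y_{i-1}|\ge1$.

Suppose that $i>M$. Then $\hat H_{ii}$ is the average of $\partial_i^2u_J-Aw_J$ over the $k$ blocks $J$ that contain $i$. If $\sigma_J\le3/5$, then $a_{J,3}$ is flat at $y$ and $\partial_i^2u_J=-1$. If $\sigma_J>3/5$, then $w_J=\omega_J=1$ and $\partial_i^2u_J\le A-1$. In both cases $\partial_i^2u_J-Aw_J\le-1$.
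\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Joining the stages.} Let $S=V+1$. For sets $Y_1,\dots,Y_S$ as in Lemma~\ref{lem:stage}, write $f_s=f_{Y_s}$, $\tau_s=\tau_{Y_s}$ and $\tau_0\equiv1$. Define, on $(\R^n)^S$,
\begin{equation}\label{eq:total}
\mathcal F(y^1,\dots,y^S)=\sum_{s=1}^S\big[f_s(y^s)-\tau_{s-1}(y^{s-1})\Lambda(y^s_1)\big].
\end{equation}
By Lemma~\ref{lem:stage} and \eqref{eq:sep}, there is an absolute constant $C_0\ge1$ such that
\begin{gather}
\mathcal F(0)=0,\qquad \mathcal F\ge-C_0SM,\qquad \|D^2\mathcal F\|\le C_0,\qquad \|D^3\mathcal F\|\le C_0,\label{eq:reg}\\
\lmin(\nabla^2\mathcal F(y))\le-1+C_0/k\quad\text{whenever }\tau_s(y^s)<1\text{ for some }s.\label{eq:curv}
\end{gather}
To see \eqref{eq:curv}, take the first such $s$. Then $\tau_{s-1}(y^{s-1})=1$. As a function of $y^s$ alone, $\mathcal F$ is a constant plus $f_s(y^s)-\Lambda(y_1^s)$, minus $\tau_s(y^s)\Lambda(y_1^{s+1})$ if $s<S$. Now use parts (v) and (i) of Lemma~\ref{lem:stage}. We take $C_0$ large enough to serve also as the constant in part (iii).

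\emph{The resisting oracle.} We first answer the queries of an arbitrary deterministic $(N,V)$-algorithm for the unscaled function $\mathcal F(U^\top x)$. The matrix $U$ has $Sn$ orthonormal columns, $n$ for each stage, and $d\ge Sn+N+1$. Treat the output as one more query. Columns are fixed in order. Each is chosen orthogonal to all earlier columns and to all queries made so far, including the current one. Thus $y=U^\top x$ is determined when $x$ is queried, and its coordinates along the columns not previously fixed are zero.

Stage $s$ consists of the queries after the $(s-1)$st exact-value query, up to and including the next exact-value query or the output. When it begins, the sets and columns of all earlier stages are fixed. At its $(t+1)$st query, where $0\le t\le N$, exactly $tM$ of its columns are already fixed, and we fix the next $M$. Hence $y^s$ is supported on the first $tM$ coordinates, and in particular vanishes on $J_*$. Also $y^{s'}=0$ for $s'>s$.

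We answer with the value, gradient and Hessian of the first $s$ terms of \eqref{eq:total}, after replacing $(f_s,\nabla f_s,\nabla^2f_s)$ by $(f^0,\nabla f^0,\hat H)$. We map the gradient and Hessian to $\R^d$ by $U$. By Lemma~\ref{lem:stage}(iv), this uses only columns that are already fixed. At the last query of the stage, we let $Y_s$ be the set of vectors $y^s$ from the queries of this stage, and we fix its remaining columns. If an exact value is requested, we report the sum of the first $s$ terms of \eqref{eq:total}, which is now determined. After the output, any unused stages receive $Y_s=\{0\}$ and columns chosen by the same rule.

Consider a query of stage $s$ once the construction is complete. It has $y^s\in Y_s$ and $y^{s'}=0$ for $s'>s$. By Lemma~\ref{lem:stage}(ii), all terms of \eqref{eq:total} after the $s$th vanish near $y$. The reported exact values are therefore correct. By Lemma~\ref{lem:stage}(iii), the other answers have errors at most
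\begin{equation}\label{eq:errs}
C_0M\ \text{(value)},\qquad C_0\sqrt M\ \text{(gradient)},\qquad C_0/k\ \text{(Hessian)}.
\end{equation}
Since $\tau_s(y^s)=0$, the bound \eqref{eq:curv} holds at every query and at the output.

\emph{Scaling.} Take $k=\lceil4C_0q\rceil$ and $\ell=4C_0\eh/L$, and let
\[
F(x)=4\eh\ell^2\,\mathcal F(U^\top x/\ell).
\]
Run the resisting oracle with queries and answers rescaled accordingly. Since $q\ge2$ and $\log(N+2)\ge1$, we have
\[
256C_0^4M=256C_0^4\lceil k^3\log(N+2)\rceil^{k+3}\le\big(q\log(N+2)\big)^{Cq}
\]
for a suitable absolute constant $C$. Thus \eqref{eq:main} gives $256C_0^4M\le\min\{Q,T/S\}$. In particular, $Sn+N+1=(N+1)(SM+1)\le d$.

By \eqref{eq:reg}, the Hessian of $F$ is $L$-Lipschitz and has norm at most $4C_0\eh$, and
\[
F(0)-\inf F\le64C_0^3SM\eh^3/L^2\le\Delta.
\]
The errors \eqref{eq:errs} become
\[
64C_0^3M\eh^3/L^2\le\delta_F,\qquad 16C_0^2\sqrt M\,\eh^2/L\le\delta_g,\qquad 4C_0\eh/k\le\delta_H.
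\]
Finally, \eqref{eq:curv} gives $\lmin(\nabla^2F)\le4\eh(-1+C_0/k)\le-2\eh$ at every query and at the output.
\end{proof}

\subsection{Proofs of the Upper Bounds}

Assumptions~\ref{ass:F} and~\ref{ass:O} are in force throughout this subsection.

\begin{lemma}[One step]\label{lem:step}
Let $\eh^2\le L\eg$ and $q\ge16$, and consider $\Step(x,v)$.
\begin{enumerate}
\item A curvature step satisfies $B(x,\pm s)\le-\eh r^2/4$.
\item A returned model step satisfies $B(x,s)+\ip vs\le-\eh r^2/4-\eg r/8$.
\item If $\Step$ halts and $\|v-\nabla F(x)\|\le3\eg/4$, its output is $(\eg,\eh)$-optimal.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\|s\|=r$, Taylor's theorem gives
\[
B(x,s)\le\tfrac12\ip s{Hs}+\tfrac12\delta_Hr^2+\tfrac16Lr^3\le\tfrac12\ip s{Hs}+\tfrac18\eh r^2.
\]
A curvature step has $\frac12\ip s{Hs}\le-\frac38\eh r^2$, which proves (i). The model is nonpositive at its minimizer, so a returned model step has $\ip vs+\frac12\ip s{Hs}\le-\frac38\eh r^2-\frac18\eg r$. This proves (ii).

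If $\|s\|<r$, the optimality condition for the model gives $\|v+Hs\|\le\frac18\eg+\frac34\eh r$. Moreover,
\[
\|\nabla F(x+s)-\nabla F(x)-Hs\|\le\delta_Hr+\tfrac12Lr^2\le\tfrac18\eh r.
\]
Since $\eh r\le\eg/8$, we obtain $\|\nabla F(x+s)\|\le\eg$. Finally, $\lmin(\nabla^2F(x+s))\ge-\frac34\eh-\delta_H-Lr\ge-\eh$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
Iterate $x\leftarrow x+\Step(x,g)$, where $g$ is the gradient answer at $x$, changing only the sign rule for curvature steps. By Lemma~\ref{lem:step}, any output is optimal, and every returned model step decreases $F$ by at least $\eh r^2/4$. For a curvature step, the average of $F(x+s)$ and $F(x-s)$ is at most $F(x)-\eh r^2/4$.

For (i), choose the sign with the smaller exact value. For (iii), choose it by a fresh coin flip. For (ii), either $\kappa\le1/64$ or $\delta_F\le2^{-12}\eh^3/L^2$. In the first case keep the sign given by $g$, which loses at most $\delta_gr\le\eh r^2/8$. In the second case compare the two inexact values, which loses at most $2\delta_F\le\eh r^2/8$.

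Each step thus decreases $F$ by at least $\eh r^2/8=\eh^3/(512L^2)$, in conditional expectation for (iii). The number of steps, or its expectation, is at most $512T$.
\end{proof}

Now assume Condition~\ref{cond}. Then $\kappa\ge1$, so $\eh^2\le L\delta_g\le L\eg$ and Lemma~\ref{lem:step} applies. The parameters of Algorithm~\ref{alg:walk} satisfy $k\ge1$, $b\ge2$ and
\begin{equation}\label{eq:par}
\delta\le\gamma_j\le\frac{\eh}{64},\quad \gamma_j\le2\gamma_{j-1},\quad \frac{\eh}{16}\le\lambda_j\le\frac{\eh}8,\quad \rho_k=32\sqrt{\Gamma/\eh},\quad \gamma_k\rho_k^2\ge8\Gamma.
\end{equation}
When we integrate over a segment with $\|z\|\le2\rho_k$, we have $\|H(t)-\nabla^2F(x+tz)\|\le\delta_H+2L\rho_k/P\le\delta$. Consequently
\begin{equation}\label{eq:int}
\|\hat d(x,z)-\nabla F(x+z)+\nabla F(x)\|\le\delta\|z\|,\qquad |\hat B(x,z)-B(x,z)|\le\tfrac12\delta\|z\|^2.
\end{equation}

\begin{lemma}[Descent at every level]\label{lem:walk}
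Let $0\le j\le k$. The following hold for calls during which $\Step$ does not halt.
\begin{enumerate}
\item $\Walk_j(x,v)$ returns $s$ with $\|s\|\le2\rho_j$ and $B(x,s)+\ip vs+\lambda_j\|s\|^2\le-\gamma_j\rho_j^2$.
\item For every $v^*$ with $\|v^*-v_1\|\le\xi$, some $s_i$ returned by $\Fan_j(x,v_1,\xi,n)$ satisfies
\[
B(x,s_i)+\ip{v^*}{s_i}+\lambda_j\|s_i\|^2\le-\gamma_j\rho_j^2+2\xi\rho_j/\sqrt n.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first deduce (ii) from (i) at the same level. With $\alpha=\xi/(2\rho_j\sqrt n)$, nonexpansiveness of the projection gives
\[
\|v_{i+1}-v^*\|^2\le\|v_i-v^*\|^2-2\alpha\ip{v^*-v_i}{s_i}+4\alpha^2\rho_j^2.
\]
Summing yields $\sum_i\ip{v^*-v_i}{s_i}\le2\xi\rho_j\sqrt n$. Add the $n$ inequalities from (i) and divide by $n$ to obtain (ii).

For $j=0$, part (i) follows from Lemma~\ref{lem:step}, since $\lambda_0+\gamma_0\le\eh/4$. Let $j\ge1$ and assume both parts at level $j-1$. Every node of the tree has norm at most $\rho_j+2\rho_{j-1}\le2\rho_j$. Define
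\[
\Pi(z)=B(x,z)+\ip vz+\lambda_{j-1}\|z\|^2.
\]
Then $\Pi(0)=0$, and
\[
\Pi(z+s)-\Pi(z)=B(x+z,s)+\ip{\nabla\Pi(z)}s+\lambda_{j-1}\|s\|^2.
\]
At an internal node $z$, the vector passed to $\Fan_{j-1}$ is within $\delta\rho_j$ of $\nabla\Pi(z)$, by \eqref{eq:int}. Apply (ii) with $v^*=\nabla\Pi(z)$. Since $2\delta\rho_j\rho_{j-1}/\sqrt m\le\gamma_{j-1}\rho_{j-1}^2/2$, some child decreases $\Pi$ by at least $\gamma_{j-1}\rho_{j-1}^2/2$.

Following such children leads to a leaf $z^*$ with $\Pi(z^*)\le0$. Either $\|z^*\|>\rho_j$, or $z^*$ has depth $m$ and $\Pi(z^*)\le-m\gamma_{j-1}\rho_{j-1}^2/2\le-\gamma_j\rho_j^2$. In both cases
\[
\Pi(z^*)-\gamma_j\|z^*\|^2\le-\gamma_j\rho_j^2.
\]
By \eqref{eq:int} and $\delta\le\gamma_j$, the quantity that $\Walk_j$ minimizes over the leaves lies between $\Pi(z)-2\gamma_j\|z\|^2$ and $\Pi(z)-\gamma_j\|z\|^2$. The returned leaf $s$ therefore satisfies $\Pi(s)-2\gamma_j\|s\|^2\le-\gamma_j\rho_j^2$. This is (i), because $\lambda_j=\lambda_{j-1}-2\gamma_j$.
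\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The output is optimal.} Call $\|v-\nabla F(x)\|$ the discrepancy of a call $\Walk_j(x,v)$. At level $k$ it is at most $2\delta_g$. Inside $\Walk_j(x,v)$, each call $\Walk_{j-1}(x+z,v_i)$ has $\|z\|\le\rho_j$ and $\|v_i-\nabla\Pi(z)\|\le2\delta\rho_j$. Also
\[
\nabla\Pi(z)-\nabla F(x+z)=v-\nabla F(x)+2\lambda_{j-1}z.
\]
Passing from level $j$ to level $j-1$ thus increases the discrepancy by at most $(2\delta+2\lambda_{j-1})\rho_j\le\eh\rho_j/2$. At level $0$ it is at most
\[
2\delta_g+\eh\rho_k\le34\delta_g\le3\eg/4.
\]
Lemma~\ref{lem:step}(iii) shows that any output is $(\eg,\eh)$-optimal.

\emph{Each iteration gives descent.} If $\Gamma=\delta_g^2/\eh$, then Lemma~\ref{lem:walk}(i) and \eqref{eq:par} give
\[
F(x+s)-F(x)\le\delta_g\|s\|-\frac{\eh}{16}\|s\|^2-8\Gamma\le\frac{4\delta_g^2}{\eh}-8\Gamma=-4\Gamma.
\]
Otherwise $\Gamma=\delta_F$. Apply Lemma~\ref{lem:walk}(ii) with $v^*=\nabla F(x)$ and $n\ge256\delta_g^2/(\eh\Gamma)$. Since $2\delta_g\rho_k/\sqrt n\le4\Gamma$, some $s_i$ decreases $F$ by at least $4\Gamma$. Selecting by inexact values loses at most $2\Gamma$. In both cases the main loop starts at most $1+\Delta/(2\Gamma)\le1+T$ iterations.

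\emph{The cost of an iteration.} Let $c_j$ be the largest number of queries made by $\Walk_j$. Its tree has at most $2m^m$ nodes, so $c_0=1$ and $c_j\le2m^m(c_{j-1}+P)$. Hence $c_k\le(3m^m)^k(1+P)$, and $\log c_k\le Ckb^3$. The definition of $k$ gives $k\le C\log Q$ and
\[
b\le\max\{4,(256\sqrt Q)^{512/q}\}\le CQ^{256/q}.
\]
Thus $c_k\le\exp(CQ^{C/q}\log Q)$. An iteration makes at most $1+257\kappa^2(c_k+1)$ queries, and the bound follows after enlarging $C$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

Put $\theta=\min\{2,3-p\}$. Up to factors that depend only on $L$, $\Delta$ and $a$, we have
\[
T\asymp\epsilon^{-3},\qquad \kappa\asymp\epsilon^{-1},\qquad \epsilon^{-\theta}\lesssim Q\lesssim\epsilon^{-2}.
\]

(i) For $V\le\epsilon^{-p}$, the right side of \eqref{eq:main} is at least a fixed multiple of $\epsilon^{-\theta}$. Theorem~\ref{thm:lower} therefore gives $q\log(N^*(V)+2)\gtrsim\epsilon^{-\theta/(Cq)}$, which implies the lower bound. The upper bound follows from Theorem~\ref{thm:upper} and $N^*(V)\le N^*(0)$.

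(ii) If $N$ is polynomial in $1/\epsilon$ and $q$ is fixed, the left side of \eqref{eq:main} is eventually at most $(\log(1/\epsilon))^{2Cq}\le Q$. A successful algorithm must then have $T/(V+1)<(\log(1/\epsilon))^{2Cq}$. This gives the first statement after enlarging $C$. The second is Proposition~\ref{prop:easy}(i).

(iii) If $q\ge\log(1/\epsilon)$, then $Q^{C/q}$ is bounded, and Theorem~\ref{thm:upper} gives a polynomial bound. If $q\le c\log(1/\epsilon)/\log\log(1/\epsilon)$ and $N$ is polynomial, the left side of \eqref{eq:main} is eventually at most
\[
(\log(1/\epsilon))^{3Cq}\le\epsilon^{-3Cc}.
\]
For $c\le\theta/(6C)$ this is eventually below $\min\{Q,T\}$, so Theorem~\ref{thm:lower} rules out every deterministic $(N,0)$-algorithm. \qed

\end{document}
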